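# Sharp Limits of Full-Batch Learning Without Truncation: Sample and Iteration Thresholds for the Quadratic Single-Index Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Full-batch gradient descent (GD) learns a $d$-dimensional single-index model with a truncated quadratic activation from $O(d)$ samples. Without truncation, gradient flow on the correlation loss is known to fail when $n\ll d\log d$, but this leaves open whether a better optimizer would succeed. We find the sample size at which recovery from this loss first becomes possible.

Let $n=\alpha d\log d$. For $\alpha<1/2$, the loss function does not contain enough information for weak recovery by any algorithm. For $1/2<\alpha<1$, the signal is close to an interior eigenvector of the Hessian. GD with freely chosen step sizes finds it in $d^{1-\alpha+o(1)}$ steps, and this exponent is optimal. Every first-order algorithm needs polynomially many steps.

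These limits come from averaging over the whole dataset. One-pass SGD succeeds for $\alpha>3/4$, and GD that switches between two fixed halves of the data needs only $O(d)$ samples. Under a suitable label noise of finite variance, one-pass SGD still succeeds with $O(d\log d)$ samples, whereas every algorithm based on the full-batch loss fails with $d^{1.1}$.

## 1 Introduction

A full-batch method can revisit its data indefinitely, but it sees the data only through their average loss. One-pass stochastic gradient descent (SGD) sees each sample separately, but only once. Which restriction costs more is a basic question about gradient-based learning.

Kovačević, Ji, Wu, Soltanolkotabi and Mondelli (2026) study this question in the single-index model

$$x_i\sim\mathcal N(0,I_d),\qquad y_i=\sigma(\langle x_i,\theta^\star\rangle),\qquad \|\theta^\star\|=1 .$$

When $\sigma$ is a truncated quadratic, they prove that full-batch methods learn from $O(d)$ samples. One-pass SGD with a stable step size needs order $d\log d$ (Ben Arous et al., 2021). They also prove a negative result for $\sigma(z)=z^2$: if $n=o(d\log d)$, spherical gradient flow on the correlation loss converges to an uninformative direction.

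The negative result concerns one estimator, the top eigenvector of the matrix that defines the loss. It does not cover early stopping, momentum, step-size schedules, or the other $d-1$ eigenvectors. A few large labels are enough to spoil the top eigenvector, so an optimizer that avoids them might seem able to do without truncation. We therefore ask:

1. *How many samples does the best optimizer of the untruncated full-batch correlation loss need, and how many iterations?*
2. *Is the full batch at least as useful as smaller batches of the same data?*

### 1.1 Our contributions

For $\sigma(z)=z^2$ and the correlation loss, we obtain the following sample sizes for weak recovery. Leading constants are given up to an arbitrarily small error.

| Access to the data | Samples | Result |
|---|---|---|
| Full-batch loss, unlimited computation | $\frac12d\log d$, sharp | Theorems 1 and 2 |
| $d^{\tau}$ full-batch GD steps, $0<\tau<\frac12$ | $(1-\tau)\,d\log d$, sharp | Theorem 2 |
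| $d^{o(1)}$ arbitrary full-batch gradient queries | $d\log d$, sharp | Section 3.2 |
| One-pass SGD | $\frac34d\log d$ suffice | Theorem 3 |
| GD on two fixed half-batches | $O(d)$ suffice | Theorem 4 |

Thus the negative result of Kovačević et al. extends from gradient flow to all algorithms up to $\frac12d\log d$ samples, and no further. The lower bound is information-theoretic. It also holds with noisy labels, where it yields a polynomial separation in favor of one-pass SGD (Corollary 5).

### 1.2 Related work

**Spectral methods.** The top eigenvector of the untruncated matrix succeeds with $O(d\log d)$ samples (Candès et al., 2015), and Chen and Candès (2017) identified large labels as the obstacle to using fewer. For bounded weights, Lu and Li (2020) and Mondelli and Montanari (2018) computed the transition of the top eigenvector. We use the same block decomposition. Bocchi et al. (2026) study how that transition depends on the density of the weights near their maximum.

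Nadakuditi (2013) showed that middle eigenvectors can be informative when the limiting noise spectrum has a gap. Our informative eigenvalue instead lies in a random gap of polynomially small width. The comparison of coupling strength with level spacing in Section 3 is a classical heuristic (Bixon and Jortner, 1968).

**Gradient methods for single-index models.** Ben Arous et al. (2021) and Barzilai and Shamir (2026) prove lower bounds for one-pass SGD. Arnaboldi et al. (2023) compute its leading constants for the squared loss. Our short analysis of SGD follows the second-moment method of Jain et al. (2016). In the proportional regime, Montanari and Wang (2026) locate a Hessian transition along the GD trajectory, and Chen et al. (2026) prove sharp thresholds for randomly initialized message passing. We know of no earlier lower bound for all algorithms that access the untruncated correlation loss.

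**Oracle lower bounds.** Amir et al. (2021) separate SGD from full-batch first-order methods on specially constructed convex problems. Simchowitz et al. (2018) bound the number of matrix-vector products needed to find a top eigenvector. We use the reduction from adaptive queries to block Krylov spaces of Chewi et al. (2023), and prove the version we need. Polynomial filtering, used in our upper bounds, is classical (Saad, 2011).

## 2 Problem setup

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\delta=n/d$. Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. Constants $c,C>0$ may depend on fixed parameters, but not on $n$ or $d$.

**Model and loss.** The target $\theta^\star$ is uniform on the unit sphere. We allow multiplicative label noise:

$$s_i=\langle x_i,\theta^\star\rangle,\qquad y_i=\xi_is_i^2 .$$

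The $\xi_i>0$ are i.i.d. and independent of everything else. Their law is fixed, with $\mathbb E\xi=1$ and $\mathbb E\xi^r<\infty$ for some $r>4$. The *noiseless* case $\xi\equiv1$ is the untruncated model of Kovačević et al. The label density

$$f(t)=\mathbb E\big[(2\pi t\xi)^{-1/2}e^{-t/(2\xi)}\big]$$

is positive and nonincreasing on $(0,\infty)$. The correlation loss is

$$\widehat{\mathcal L}(\theta)=-\frac1n\sum_{i=1}^ny_i\langle x_i,\theta\rangle^2=-\theta^\top D\theta,\qquad D=\frac1n\sum_{i=1}^ny_ix_ix_i^\top .$$

**Weak and strong recovery.** A unit vector $\hat\theta$ achieves weak recovery if $\liminf\mathbb E\langle\hat\theta,\theta^\star\rangle^2>0$. It achieves strong recovery if $\langle\hat\theta,\theta^\star\rangle^2\to1$ in probability.

**Optimization algorithms.** A *full-batch algorithm* outputs a unit vector that is a measurable function of $\widehat{\mathcal L}$, equivalently of $D$, and of independent randomness. A *$T$-query algorithm* sees only the value and gradient of $\widehat{\mathcal L}$ at $T$ adaptively chosen points.

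For independent $g_1,\dots,g_b\sim\mathcal N(0,I_d)$, define

$$\mathcal K_{b,T}=\operatorname{span}\{D^kg_j:\ 0\le k\le T,\ 1\le j\le b\}.$$

This space contains the first $T$ iterates of Euclidean or spherical GD from $b$ random initializations, with any step sizes, momentum, weight decay or averaging.

Our positive results use projected GD from a uniformly random $\theta_0$:

$$\theta_{t+1}=\frac{\theta_t-\eta_t\nabla\widehat{\mathcal L}_t(\theta_t)}{\|\theta_t-\eta_t\nabla\widehat{\mathcal L}_t(\theta_t)\|}. \tag{1}$$

Here $\widehat{\mathcal L}_t$ is the correlation loss averaged over the batch used at step $t$. The step sizes $\eta_t$ are deterministic real numbers. Theorems 2 and 4 use negative ones.

## 3 Sample and iteration thresholds for the full-batch loss

The constants have a simple heuristic explanation. For large $\delta$, most eigenvalues of $D$ are near $1$, and $\theta^\star$ is an approximate eigenvector with eigenvalue $3$. A large label $y$ creates an eigenvalue near $1+y/\delta$. Labels near $2\delta$ therefore place eigenvalues next to that of the signal.

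When $\delta=\alpha\log d$, there are about $d^{1-\alpha}$ such eigenvalues, with spacing $d^{\alpha-1}$. Each is coupled to the signal with strength about $d^{-1/2}$. They disappear at $\alpha=1$, but they stop mixing with the signal already at $\alpha=1/2$.

### 3.1 Every full-batch algorithm requires $\frac12d\log d$ samples

**Theorem 1.** *Let $n\ge2d$. Suppose that, for some fixed $\varepsilon>0$ and all large $d$,*

$$tf(t)\ge\frac{(\log d)^3}{\sqrt d}\qquad\text{for all }t\in[1,(2+\varepsilon)\delta]. \tag{2}$$

*Then every full-batch algorithm satisfies $\mathbb E\langle\hat\theta,\theta^\star\rangle^2\to0$. In the noiseless case, this holds whenever $2d\le n\le\alpha d\log d$ for a fixed $\alpha<1/2$.*

The last sentence follows from $tf(t)=\sqrt{t/2\pi}\,e^{-t/2}$.

The proof also applies to truncated labels $y_i=\min\{s_i^2,M\}$, with $M\to\infty$ at any rate and $2\le\delta\le(\frac12-\varepsilon)\min\{M,\log d\}$ (Appendix A.4). In that case $-2D$ is the Hessian of the truncated squared loss at the origin. Kovačević et al. begin their analysis of small initialization with power iteration on this matrix, and their final guarantee assumes $n\ge CM^4d$. No use of that matrix alone can work below $Md/2$ samples. This does not constrain the later, nonlinear phase of GD.

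*Proof sketch.* By symmetry, an algorithm can do no better than the best eigenvector of $D$. Suppose an eigenvector has constant overlap with $\theta^\star$. Then the resolvent of $D$ restricted to $(\theta^\star)^\perp$ must have small Frobenius norm near its eigenvalue. A trace identity forces the normalized trace $\beta$ of this resolvent to satisfy $0<-1/\beta<(2+\varepsilon)\delta$. By (2), many labels lie very close to $-1/\beta$, and their contribution violates a second trace identity. The full proof is in Appendix A. ∎

### 3.2 Above the threshold, GD needs $d^{1-\alpha+o(1)}$ iterations

**Theorem 2.** *Consider the noiseless case with $n=\lfloor\alpha d\log d\rfloor$. Fix $\alpha\in(1/2,1)$ and $\varepsilon>0$.*

*(a) There is a schedule of at most $d^{1-\alpha+\varepsilon}$ step sizes for which full-batch GD (1) achieves strong recovery.*

*(b) If $b,T\ge1$ and $bT\le d^{1-\alpha-\varepsilon}$, then the maximum of $\langle\theta,\theta^\star\rangle^2$ over unit vectors $\theta\in\mathcal K_{b,T}$ tends to zero in probability.*

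*(c) If $T\le d^{(1-\alpha)/2-\varepsilon}$, then every $T$-query algorithm satisfies $\mathbb E\langle\hat\theta,\theta^\star\rangle^2\to0$.*

Part (a) shows that the constant in Theorem 1 is optimal. The vector found is close to a saddle point of the loss on the sphere, with $d^{1-\alpha+o(1)}$ descent directions. Part (b) applies even to step sizes tuned with knowledge of $\theta^\star$. For $\alpha>1$, the signal eigenvalue is the largest, with a constant gap, and $O(\log d)$ steps suffice (Appendix B.1).

*Proof sketch.* Remove the samples whose labels exceed a cutoff slightly below $2\delta$. The remaining matrix has a single outlier, which is aligned with $\theta^\star$. An inertia argument then locates all eigenvalues of $D$ near $3$ to precision almost $d^{-1/2}$, which is finer than their spacing. A Chebyshev polynomial isolates the signal eigenvalue. A polynomial of much lower degree that is large there must also be large at many other eigenvalues. The full proof is in Appendix B. ∎

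## 4 Splitting the data can beat the full batch

We now keep the activation and the per-sample loss unchanged, and vary only the batches.

**Theorem 3.** *Let $\nu=\mathbb E\xi^2$, fix $\varepsilon>0$, and let $n=\lceil(3\nu/4+\varepsilon)d\log d\rceil$. There is a schedule of positive step sizes for which (1), with one fresh sample per step, achieves strong recovery.*

In the noiseless case with $3/4<\alpha<1$, one-pass SGD therefore succeeds at the cost of a single full-batch gradient. Any full-batch first-order algorithm needs polynomially many such gradients.

**Theorem 4.** *Let $n\ge2d$ be even, and split the data into two fixed halves. There is a deterministic schedule for (1), using one half at each step, whose output satisfies*

$$\mathbb E\big[1-\langle\theta_T,\theta^\star\rangle^2\big]\le Cd/n+o(1).$$

*It has $T=O(\log n\log d)$ steps in the noiseless case and $T=O(n\log d)$ steps in general.*

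*Proof sketches.* Up to normalization, the SGD iteration is linear, so its second moments obey a closed recursion (Appendix C). With two batches, a polynomial filter for each half approximately preserves $\theta^\star$ and suppresses most other directions. The directions that survive the two filters are independent, so their product is close to $\theta^\star\theta^{\star\top}$ (Appendix D). ∎

**Corollary 5.** *Let $\mathbb P(\xi>t)=(9t/7)^{-9/2}$ for $t\ge7/9$. One-pass SGD achieves strong recovery with $O(d\log d)$ samples, and two-batch GD achieves weak recovery with $O(d)$. No full-batch algorithm achieves weak recovery with $2d\le n\le d^{1.1}$ samples.*

*Proof.* Here $\mathbb E\xi=1$ and $\mathbb E\xi^{4.25}<\infty$. For $t\ge1$, we have $tf(t)\ge c\,\mathbb P(t\le\xi\le2t)\ge ct^{-9/2}$. This is at least $cd^{-0.45}$ when $t\le3d^{0.1}$, so (2) holds. Apply Theorems 1, 3 and 4. ∎

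## 5 Concluding remarks

For the quadratic correlation loss, no full-batch optimizer can substitute for truncation. Averaging all samples destroys the information needed for recovery below $\frac12d\log d$, and makes it expensive to extract below $d\log d$. Keeping two averages instead of one removes both obstacles.

Some questions remain. For arbitrary adaptive queries, our bounds leave the iteration exponent between $(1-\alpha)/2$ and $1-\alpha$. We have not treated $n<2d$ or the critical values of $\alpha$, and we do not claim that $3/4$ is optimal for one-pass SGD. Finally, the squared loss reveals more than the matrix $D$, so Theorem 1 does not apply to it.

## A Proof of Theorem 1

### A.1 Preliminary results

We use three standard facts throughout the appendices. See Vershynin (2018) for the underlying inequalities.

**(F1)** For $k\ge b$, the singular values of a $k\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt k$, with probability at least $1-2e^{-t^2/2}$.

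**(F2)** Let $w$ have independent standard Gaussian or Rademacher entries. For a fixed complex matrix $A$ and vector $v$ of compatible sizes, each of the bounds

$$|w^\top Aw-\operatorname{tr}A|\le C\|A\|_F\log d,\qquad \|v+Aw\|\ge\|A\|_F-C\|A\|\sqrt{\log d}$$

holds with probability at least $1-d^{-10}$. These follow from the Hanson–Wright inequality and concentration of convex Lipschitz functions.

**(F3)** W.h.p., every interval $I$ contains between $\frac12n\mathbb P(y\in I)-\log^2n$ and $2n\mathbb P(y\in I)+\log^2n$ labels. This follows from Chernoff's bound and a union bound over intervals whose endpoints are $k/n$-quantiles.

When studying eigenvectors, we take $\theta^\star=e_1$ and write $x_i=(s_i,w_i)$. Then

$$D=\begin{pmatrix}a&q^\top\\q&P\end{pmatrix},\qquad a=\frac1n\sum_iy_is_i^2,\quad q=\frac1n\sum_iy_is_iw_i,\quad P=\frac1n\sum_iy_iw_iw_i^\top .$$

### A.2 Reduction to eigenvectors

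**Lemma 6.** *Every full-batch algorithm satisfies $\mathbb E\langle\hat\theta,\theta^\star\rangle^2\le\mathbb E\max_u\langle u,\theta^\star\rangle^2$, where $u$ ranges over unit eigenvectors of $D$.*

*Proof.* Write $D=U\Sigma U^\top$, choosing $U$ uniformly among the ordered orthonormal eigenbases. Put $\chi=U^\top\theta^\star$.

By rotational invariance, $(OU,\Sigma,\chi)$ has the same law as $(U,\Sigma,\chi)$ for every orthogonal $O$. Thus $U$ is Haar distributed and independent of $(\Sigma,\chi)$. Changing the sign of a column of $U$ also preserves the law, so $\mathbb E[\chi\chi^\top\mid\Sigma]$ is diagonal. Therefore

$$\mathbb E\langle\hat\theta,\theta^\star\rangle^2=\mathbb E\sum_j(U^\top\hat\theta)_j^2\,\mathbb E[\chi_j^2\mid\Sigma]\le\mathbb E\max_j\chi_j^2 .\qquad∎$$

### A.3 No eigenvector is informative

Theorem 1 follows from Lemma 6 and the next proposition.

**Proposition 7.** *Under the assumptions of Theorem 1, fix $\epsilon_0>0$. W.h.p., no unit eigenvector $u$ of $D$ has $u_1^2\ge\epsilon_0$.*

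*Proof.* Put $\tau=(\log d)^2/\sqrt d$. Choose $L_0\to\infty$ so slowly that $tf(t)\ge\tau\log d$ on $[1/L_0,L_0]$, and let $L=\max\{(2+\varepsilon)\delta,L_0\}$. By (2),

$$tf(t)\ge\tau\log d\qquad\text{on }[1/L_0,L]. \tag{3}$$

Since $tf(t)\le2\mathbb P(y>t/2)\le Ct^{-4}$, we have $\delta\le L\le d^{1/8}$ for large $d$.

**Step 1: typical events.** The law of large numbers and the moment assumption give, w.h.p.,

$$a\le4,\qquad\operatorname{tr}P\le2d,\qquad\frac1n\sum_i(1+y_i^3)(1+s_i^4)\le C,\qquad\max_iy_i^2s_i^2\le n^{2/r}. \tag{4}$$

Also, uniformly for $t$ in compact subsets of $[0,\infty)$,

$$\frac1n\sum_i\frac{y_i(s_i^2-1)}{1+ty_i}\longrightarrow\psi(t):=\mathbb E\frac{y(s^2-1)}{1+ty}. \tag{5}$$

Uniformity holds because the summands have integrable Lipschitz constants in $t$. The function $\psi$ is continuous, and $\psi(0)=2$. It is strictly positive: conditionally on $\xi$, it is the covariance of two strictly increasing functions of $s^2$.

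Consider the grid $z=k\tau+\mathrm i\tau$, with integers $0\le k\le4/(\epsilon_0\tau)$. Define

$$R=(P-z)^{-1},\quad R_i=\Big(P-\frac{y_i}nw_iw_i^\top-z\Big)^{-1},\quad m=\frac{\operatorname{tr}R}n,\quad b_i=\frac{w_i^\top R_iw_i}n .$$

We use the standard relations (Silverstein and Bai, 1995)

$$Rw_i=\frac{R_iw_i}{1+y_ib_i},\qquad|\operatorname{tr}R-\operatorname{tr}R_i|\le\frac1\tau,\qquad\|R\|_F^2=\frac{\operatorname{Im}\operatorname{tr}R}\tau .$$

Since $\operatorname{tr}P\le2d$, a constant fraction of the eigenvalues of $P$ lie in $[0,5]$. Thus $\|R\|_F^2\ge cd$. Moreover, $\|R_i\|_F^2$ differs from $\|R\|_F^2$ by at most $\tau^{-2}=d/\log^4d$. By (F2) and a union bound, w.h.p. for all $i$ and all grid points,

$$|b_i-m|\le\frac{C\|R\|_F\log d}n+\frac1{n\tau},\qquad\|R_iw_i\|^2\ge\frac14\|R\|_F^2. \tag{6}$$

Next condition on all $\xi_i$, $|s_i|$ and $w_i$. This fixes $R$. The vector $q$ is the image of the independent signs of the $s_i$ under the matrix $A$ with columns $y_i|s_i|w_i/n$. By (F1) and (4), $\|A\|^2\le Cn^{2/r-1}$. Applying (F2) to $A^\top RA$ gives

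$$\Big|q^\top Rq-\frac1n\sum_i\frac{y_i^2s_i^2b_i}{1+y_ib_i}\Big|\le Cn^{2/r-1}\|R\|_F\log d. \tag{7}$$

Choose constants so that $\mathcal I=\{i:c\le y_i^2s_i^2\le C\}$ has size at least $0.9n$ w.h.p. This set is independent of the $w_i$. As $0.9n\ge1.8d$, (F1) gives $cnI\preceq\sum_{i\in\mathcal I}w_iw_i^\top\preceq CnI$. Hence the corresponding columns of $A$ satisfy

$$\|RA_{\mathcal I}\|_F^2\ge c\|R\|_F^2/n,\qquad\|RA_{\mathcal I}\|\le C/(\tau\sqrt n).$$

Condition also on the signs outside $\mathcal I$. Since $\sqrt{\log d}/\tau=o(\|R\|_F)$, (F2) gives

$$\|Rq\|^2\ge c\|R\|_F^2/n. \tag{8}$$

Both (7) and (8) hold w.h.p. on the whole grid. We now argue deterministically on these events and (F3).

**Step 2: consequences of an informative eigenvector.** Suppose $u=(u_1,u')$ has eigenvalue $\lambda$ and $u_1^2\ge\epsilon_0$. Since $D\succeq\lambda uu^\top$, we have $0\le\lambda\le a/\epsilon_0\le4/\epsilon_0$. Choose a grid point with $|z-\lambda|\le2\tau$. The eigenvector equations are

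$$(P-\lambda)u'=-u_1q,\qquad q^\top u'=(\lambda-a)u_1 .$$

The matrix $R(P-\lambda)=I+(z-\lambda)R$ has norm at most $3$. Thus $\|Rq\|\le C$, and

$$u_1^2\,q^\top Rq=u'^\top(P-\lambda)u'+O(\tau)=(a-\lambda)u_1^2+O(\tau). \tag{9}$$

By (8), $\|R\|_F\le C\sqrt n$. It follows that $|m|\le C$ and $\operatorname{Im}m\le C\tau$. With $\beta=\operatorname{Re}m$, (6) gives

$$|\beta|\le C,\qquad\max_i|b_i-\beta|\le C\tau. \tag{10}$$

Since $r>4$, the right side of (7) is $o(1)$. Combining (7) and (9),

$$\lambda=\frac1n\sum_i\frac{y_is_i^2}{1+y_ib_i}+o(1). \tag{11}$$

Finally, $PR=I+zR$ implies

$$\frac1n\sum_i\frac{y_i\|R_iw_i\|^2}{|1+y_ib_i|^2}=\operatorname{tr}(R^*PR)\le\sqrt d\,\|R\|_F+|z|\,\|R\|_F^2\le C\|R\|_F^2 .$$

By (6), this yields the key bound

$$\frac1n\sum_i\frac{y_i}{|1+y_ib_i|^2}\le C. \tag{12}$$

**Step 3: we have $\beta\ge-1/L$.** Otherwise $t=-1/\beta$ lies in $[c,L]$. Consider the interval $I=[t-\tau t^2,t]\subset[t/2,t]$. By monotonicity of $f$ and (3),

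$$n\mathbb P(y\in I)\ge n\tau t^2f(t)\ge c\log^5d .$$

By (F3), $I$ contains at least $n\tau t^2f(t)/4$ labels. Each satisfies $|1+y_ib_i|\le C\tau t$, by (10). Their contribution to (12) is at least

$$c\,\tau t^2f(t)\cdot\frac{t}{(\tau t)^2}=\frac{c\,tf(t)}\tau\ge c\log d,$$

which is impossible.

**Step 4: contradiction.** Put $\beta_+=\max\{\beta,0\}$. Step 3 gives $\max_i|b_i-\beta_+|=o(1)$. We have

$$\Big|\frac1{1+y_ib_i}-\frac1{1+y_i\beta_+}\Big|\le\frac{y_i|b_i-\beta_+|}{|1+y_ib_i|}.$$

Cauchy–Schwarz, together with (4), (5) and (12), now shows that

$$\frac1n\sum_i\frac{y_i(s_i^2-1)}{1+y_ib_i}=\psi(\beta_+)+o(1),\qquad\frac1n\sum_i\frac{y_i}{|1+y_ib_i|}\le C .$$

Taking the trace of $PR=I+zR$ gives

$$\frac{d-1}n+zm=\frac1n\sum_i\frac{y_ib_i}{1+y_ib_i}=\frac\beta n\sum_i\frac{y_i}{1+y_ib_i}+O(\tau).$$

Substituting $zm=\lambda\beta+O(\tau)$ and (11), we obtain

$$\frac{d-1}n=-\beta\big(\psi(\beta_+)+o(1)\big)+O(\tau).$$

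The left side is $(1-o(1))/\delta$, and $\tau=o(1/\delta)$. If $\beta\ge0$, the real part of the right side is at most $O(\tau)$. If $-1/L\le\beta<0$, it is at most $(2+o(1))/((2+\varepsilon)\delta)$. Both cases give a contradiction. ∎

### A.4 Truncated labels

Let $y_i=\min\{s_i^2,M\}$, with $M\to\infty$ and $2\le\delta\le(\frac12-\varepsilon)\min\{M,\log d\}$. Choose $L_0$ so that $L<M$.

The bounds (4) hold by domination. The limit (5) is unchanged, because truncation alters its left side by at most $n^{-1}\sum_is_i^2|s_i^2-1|\mathbf 1\{s_i^2>M\}$, which tends to zero in probability. Step 3 uses only labels at most $L$, where the density is the noiseless one. The remaining arguments apply as written.

## B Proof of Theorem 2

Fix $0<\kappa<\min\{\varepsilon/5,(\alpha-\frac12)/6\}$, and put

$$N=d^{1-\alpha},\qquad h=d^{-1/2+\kappa},\qquad\gamma=d^{-4\kappa}/N,\qquad J=[3-2\kappa,3+2\kappa].$$

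Then $h\le d^{-\kappa}\gamma$. In this appendix, let

$$L=(2-4\kappa)\delta,\qquad S=\{j:y_j>L\},\qquad D_0=\frac1n\sum_{i\notin S}y_ix_ix_i^\top .$$

Let $\mu$ be the top eigenvalue of $D_0$, with unit eigenvector $v$.

### B.1 Spectral properties without the large labels

**Lemma 8.** *With probability at least $1-d^{-10}$,*

- *$\mu=3+o(1)$ and $\langle v,\theta^\star\rangle^2=1-o(1)$;*
- *all other eigenvalues of $D_0$ are at most $3-3\kappa$;*
- *all but $o(d)$ eigenvalues are $1+o(1)$.*

*Moreover, $|\mu-\bar\mu|\le h$ w.h.p., where $\bar\mu=\mathbb E\mu$.*

*Proof.* Let $a_0,q_0,P_0$ be the blocks of $D_0$. The retained labels are $O(\log d)$. Hoeffding's inequality gives, with failure probability smaller than any power of $1/d$,

$$a_0=3+o(1),\qquad\sum_{i\notin S}(y_i^2+y_i^3)\le Cn,\qquad\frac1n\sum_iy_i\mathbf 1\{y_i\le\sqrt\delta\}=1+o(1).$$

It also gives $k:=\#\{i:y_i>\sqrt\delta\}=o(d)$, because $\mathbb Ek\le2d\delta e^{-\sqrt\delta/2}$.

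Condition on the $s_i$. Then $q_0$ is a centered Gaussian with covariance at most $CI/n$, so $\|q_0\|=o(1)$. Split $P_0=P'+P''$ according to whether $y_i\le\sqrt\delta$. Bernstein's inequality and a $1/4$-net give

$$\|P'-I\|\le o(1)+C(\sqrt{nd}+d\sqrt\delta)/n=o(1).$$

The matrix $P''$ has rank at most $k$. By (F1),

$$\|P''\|\le\frac Ln(\sqrt d+\sqrt k+d^{1/4})^2=2-4\kappa+o(1).$$

These bounds also fail with superpolynomially small probability. Interlacing proves the second and third assertions. The first follows from the second and $\|(D_0-3)\theta^\star\|=o(1)$.

For concentration, delete sample $i$ and call the resulting objects $D_0',\mu',v'$. The preceding conclusions hold for them too. If $\mu>\mu'$, then $y_i\le L$, and the rank-one eigenvalue equation gives

$$1=\frac{y_i}nx_i^\top(\mu-D_0')^{-1}x_i\le\frac Ln\Big(\frac{\langle x_i,v'\rangle^2}{\mu-\mu'}+x_i^\top(\mu'-D_0')^+x_i\Big).$$

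The pseudoinverse is independent of $x_i$. It has norm at most $1/\kappa$ and trace $(\frac12+o(1))d$. By (F2), with probability at least $1-3d^{-10}$, the second term contributes $1-2\kappa+o(1)$ and $\langle x_i,v'\rangle^2\le C\log d$. On this event, $\mu-\mu'\le C\log^2d/n$.

We always have $0\le\mu-\mu'\le L\|x_i\|^2/n$, and this bound has a bounded fourth moment. Efron–Stein therefore gives

$$\operatorname{Var}\mu\le n\,\mathbb E(\mu-\mu')^2\le C\log^4d/n=o(h^2).$$

Chebyshev's inequality completes the proof. ∎

This proof works for every fixed $\alpha>0$ and small $\kappa$. If $\alpha>1$, choose $(2-4\kappa)\alpha>2$. Then $S$ is empty w.h.p., so GD with a constant positive step size succeeds in $O(\log d)$ steps.

### B.2 The spectrum near the signal

**Proposition 9.** *The following hold w.h.p.*

*(i) Every interval $I\subset J$ with $|I|\ge d^{3\kappa}/N$ contains at least $Nd^{-2\kappa}|I|$ eigenvalues of $D$.*

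*(ii) Exactly one eigenvalue $\lambda_*$ of $D$ lies within $2\gamma$ of $\bar\mu$. It satisfies $|\lambda_*-\bar\mu|\le11h$, and its unit eigenvector $u_*$ satisfies $\langle u_*,\theta^\star\rangle^2=1-o(1)$.*

*Proof.* Let $B=D_0-\mu vv^\top$. For $\lambda\in J$, put $G=(\lambda-B)^{-1}$ and $g(\lambda)=\operatorname{tr}G/n$. By Lemma 8, $G$ is positive definite with norm at most $1/\kappa$. Uniformly on $J$,

$$g(\lambda)=\frac{1+o(1)}{\delta(\lambda-1)},\qquad-g'(\lambda)=\frac{1+o(1)}{\delta(\lambda-1)^2}. \tag{13}$$

The density $\rho$ of $1/y$ satisfies $\rho(1/t)=t^{3/2}e^{-t/2}/\sqrt{2\pi}$. Since $L<1/g(\lambda)<(2+3\kappa)\delta$ on $J$,

$$n\rho\le Nd^{2\kappa}\ \text{ on }(0,1/L),\qquad n\rho\ge Nd^{-3\kappa/2}\ \text{ on }g(J). \tag{14}$$

**Reduction to a nearly diagonal matrix.** Write $D=B+ZYZ^\top$. The columns of $Z$, indexed by $\{0\}\cup S$, are $v$ and the vectors $x_j/\sqrt n$. The diagonal matrix $Y$ has entries $\mu$ and $y_j$. Define

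$$K(\lambda)=Y^{-1}-Z^\top GZ .$$

Compare the two Schur complements of $\begin{pmatrix}\lambda-B&Z\\Z^\top&Y^{-1}\end{pmatrix}$. This shows that the number $\mathcal C(\lambda)$ of eigenvalues of $D$ above $\lambda$ equals the number of negative eigenvalues of $K(\lambda)$.

Write $K=\Delta+E$, where $\Delta$ is diagonal with

$$\Delta_0=\frac1\mu-\frac1\lambda,\qquad\Delta_j=\frac1{y_j}-g(\lambda)\quad(j\in S).$$

Since $Gv=v/\lambda$, we have $E_{00}=0$ and, for $i,j\in S$,

$$E_{0j}=-\frac{\langle v,x_j\rangle}{\lambda\sqrt n},\qquad E_{ij}=-\frac{x_i^\top Gx_j-\mathbf 1\{i=j\}\operatorname{tr}G}n .$$

Given all $s_i$ and the samples outside $S$, the $w_j$ with $j\in S$ are independent standard Gaussians. W.h.p., $\max_i|s_i|\le C\sqrt{\log d}$. Gaussian tails and (F2) then give

$$\max_{i,j}|E_{ij}(\lambda)|\le C\sqrt{\frac{\log d}n}+\frac{C\sqrt d\log d}n\le\frac C{\sqrt d}. \tag{15}$$

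This holds throughout $J$: take a union bound on a grid of mesh $1/d$, and note that the entries have bounded derivatives when $\max_j\|x_j\|^2\le n$.

By (14) and (F3), each interval of length $h$ contains at most $C\log^2d$ of the numbers $1/y_j$, $j\in S$. Summing over such intervals, uniformly on $J$,

$$\frac1{\sqrt d}\sum_{j\in\{0\}\cup S}\frac1{|\Delta_j|+h}\le\frac{C\log^3d}{h\sqrt d}=o(1). \tag{16}$$

By (15), (16) and Cauchy–Schwarz, every vector $\chi$ satisfies

$$|\chi^\top E\chi|\le\frac C{\sqrt d}\|\chi\|_1^2\le\frac12\sum_j(|\Delta_j|+h)\chi_j^2 .$$

Thus $K$ lies between $\Delta-\frac12(|\Delta|+h)$ and $\Delta+\frac12(|\Delta|+h)$ in the semidefinite order. It follows that

$$\#\{j:\Delta_j(\lambda)<-h\}\le\mathcal C(\lambda)\le\#\{j:\Delta_j(\lambda)<h\}. \tag{17}$$

**Proof of (i).** Take $\lambda<\lambda'$ in $I$ with $\lambda'-\lambda\ge|I|/2$. By (17),

$$\mathcal C(\lambda)-\mathcal C(\lambda')\ge\#\{j\in S:\ g(\lambda')+h\le1/y_j<g(\lambda)-h\}-1 .$$

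By (13), the interval on the right has length at least $c|I|/\delta$. Apply (14) and (F3).

**Proof of (ii).** Given $S$ and the samples outside it, the labels in $S$ are independent with the law of $y$ conditioned on $y>L$. This conditioning fixes $g(\mu)$. Averaging over $S$ and using (14), the probability that some $j\in S$ has $|\Delta_j(\mu)|\le\gamma$ is at most $2\gamma Nd^{2\kappa}+o(1)=o(1)$.

Outside this event, (13) shows that every $\Delta_j$ with $j\in S$ keeps its sign on $[\mu-3\gamma,\mu+3\gamma]$, and has modulus at least $\gamma/2>h$ there. On the same interval, $\Delta_0<-h$ for $\lambda\le\mu-10h$, and $\Delta_0>h$ for $\lambda\ge\mu+10h$.

By (17), exactly one eigenvalue $\lambda_*$ lies in $(\mu-3\gamma,\mu+3\gamma]$, and $|\lambda_*-\mu|\le10h$. Together with $|\mu-\bar\mu|\le h$, this gives the stated location.

At $\lambda=\lambda_*$, put $\chi=YZ^\top u_*$. Then $u_*=GZ\chi$ and $K\chi=0$. For $j\in S$, (15) gives $|\chi_j|\le C\|\chi\|_1/(\sqrt d\,|\Delta_j|)$. Summing and using (16), we obtain $\sum_{j\in S}|\chi_j|=o(|\chi_0|)$. The columns of $Z$ have norm at most one, so

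$$u_*=\chi_0\big(v/\lambda_*+o(1)\big).$$

Lemma 8 completes the proof. ∎

### B.3 Proof of part (a)

Choose $\Lambda\in[\log^2d,2\log^2d]$. W.h.p., $\|D\|\le C\log d$, so all eigenvalues lie within $\Lambda$ of $\bar\mu$. Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k=\lceil2\Lambda\log d/\gamma\rceil$, and set

$$p(x)=\mathsf T_k\Big(1+\frac{2(\gamma^2-(x-\bar\mu)^2)}{\Lambda^2}\Big).$$

By Proposition 9, $|p|\le1$ at every eigenvalue except $\lambda_*$. At $\lambda_*$, the argument is at least $1+3\gamma^2/(2\Lambda^2)$. The inequality $\mathsf T_k(1+t)\ge\frac12(1+\sqrt{2t})^k$ gives $p(\lambda_*)\ge d^2/2$. Since $|\langle\theta_0,u_*\rangle|\ge1/d$ w.h.p., the direction of $p(D)\theta_0$ achieves strong recovery.

The roots $r_1,\dots,r_{2k}$ of $p$ are real and deterministic. We can choose $\Lambda$ so that none is zero. A step of (1) with $\eta=-1/(2r_t)$ multiplies the iterate by $I-D/r_t$, up to normalization. These $2k\le d^{1-\alpha+\varepsilon}$ steps therefore implement $p(D)$ up to a scalar. ∎

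### B.4 Proof of part (b)

Let $(\lambda_i,u_i)$ be the ordered eigenpairs of $D$, and put $\zeta_i=(\langle u_i,g_j\rangle)_{j\le b}$. Given $D$, these are independent standard Gaussian vectors. W.h.p., the vector $\zeta_*$ corresponding to $u_*$ satisfies $\|\zeta_*\|^2\le b\log d$.

By (F1) and a union bound, w.h.p. every matrix formed from $k\ge bd^{\kappa}$ consecutive rows $\zeta_i^\top$ has singular values in $[\sqrt k/2,2\sqrt k]$. We work on these events and that of Proposition 9.

Every nonzero $\theta\in\mathcal K_{b,T}$ satisfies $\langle\theta,u_i\rangle=\langle p(\lambda_i),\zeta_i\rangle$ for a polynomial $p:\mathbb R\to\mathbb R^b$ of degree at most $T$. Define

$$Q(\phi)=p(\lambda_*+\kappa\cos\phi)\sin^{2T}\phi .$$

Rescale $\theta$ so that $\max\|Q\|=\|Q(\phi_0)\|=1$, with $\phi_0\in[0,\pi]$. Then $\|p(\lambda_*)\|\le1$, and so

$$\langle\theta,u_*\rangle^2\le b\log d. \tag{18}$$

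For $|t|\le1/2$, we have $\|p(\lambda_*+\kappa t)\|\le(4/3)^T$. The extremal growth property of Chebyshev polynomials and $\mathsf T_T(2)\le4^T$ extend this to the bound $(16/3)^T$ for $|t|\le1$. Hence $\sin^2\phi_0\ge3/16$.

It follows that the angles $|\phi-\phi_0|\le1/(30T)$ correspond to an interval $I\subset J$ of length at least $\kappa/(40T)$. By Proposition 9, the number of eigenvalues in $I$ satisfies

$$k\ge cNd^{-2\kappa}/T\ge cb\,d^{\varepsilon-2\kappa}.$$

Let $\phi_i$ be their angles, and let $\Gamma$ be the matrix of their rows $\zeta_i^\top$. Since $Q$ is a trigonometric polynomial of degree at most $3T$, Bernstein's inequality gives $\|Q^{(\ell)}(\phi_0)\|\le(3T)^\ell$. Also, $|\langle\theta,u_i\rangle|\ge|\langle Q(\phi_i),\zeta_i\rangle|$. Taylor expansion at $\phi_0$ yields

$$\|\theta\|\ge\Big\|\sum_{\ell\ge0}\frac{\operatorname{diag}(\phi_i-\phi_0)^\ell}{\ell!}\,\Gamma Q^{(\ell)}(\phi_0)\Big\|\ge\frac{\sqrt k}2-2\sqrt k\,(e^{1/10}-1)\ge\frac{\sqrt k}4 .$$

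With (18), this gives

$$\frac{\langle\theta,u_*\rangle^2}{\|\theta\|^2}\le Cd^{2\kappa-\varepsilon}\log d$$

uniformly over $\mathcal K_{b,T}$. Since $u_*$ is within $o(1)$ of $\pm\theta^\star$, the claim follows. ∎

### B.5 Proof of part (c)

A query at $\theta$ reveals at most $D\theta$. Represent the instance as $(O\widetilde DO^\top,Oe_1)$, where $\widetilde D$ has target $e_1$ and $O$ is an independent Haar orthogonal matrix. Condition on $\widetilde D$ and on the algorithm's internal randomness.

Reveal $O$ gradually. At any time, its restriction to a subspace $V$ is known, and its restriction to $V^\perp$ is a uniformly random isometry onto $(OV)^\perp$. Initially $V=\{0\}$.

For the $t$-th query $\theta$, first reveal $O^\top\theta$. If $\theta\notin OV$, the normalized component of $O^\top\theta$ in $V^\perp$ is uniform on the unit sphere of $V^\perp$. We may generate it by projecting and normalizing a fresh Gaussian vector $g_t$. Then reveal the answer $O\widetilde DO^\top\theta$.

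This enlarges $V$ by at most the two vectors $g_t$ and $\widetilde DO^\top\theta$. By induction, after $t$ queries $V$ lies in the space $\mathcal K_{t,t}$ associated with $\widetilde D$. Treating the output as one further query, without an answer, gives $O^\top\hat\theta\in\mathcal K_{T+1,T}$. Since $T(T+1)\le d^{1-\alpha-\varepsilon}$ for large $d$, part (b) applies. ∎

## C Proof of Theorem 3

Put $n_1=\lceil\frac{3\nu}4d\log d\rceil$ and $\eta_t=\rho_t/(2d)$, where

$$\rho_t=\frac2{3\nu}\quad(t<n_1),\qquad\rho_t=(\log d)^{-1/2}\quad(t\ge n_1).$$

The iterates are the normalizations of $v_{t+1}=(I+\epsilon_tyxx^\top)v_t$, with $\epsilon_t=\rho_t/d$ and a fresh sample $(x,y)$. Write $a_t=\langle v_t,\theta^\star\rangle$ and $r_t=\|v_t\|^2-a_t^2$. Gaussian moments give

$$\begin{aligned}
\mathbb E[a_{t+1}\mid v_t]&=(1+3\epsilon_t)a_t,\\
\mathbb E[a_{t+1}^2\mid v_t]&=(1+6\epsilon_t)a_t^2+\nu\epsilon_t^2(105a_t^2+15r_t),\\
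\mathbb E[r_{t+1}\mid v_t]&=(1+2\epsilon_t)r_t+\nu\epsilon_t^2\big(15(d-1)a_t^2+3(d+1)r_t\big).
\end{aligned}$$

Let $\pi_t=\prod_{k<t}(1+3\epsilon_k)$, $A_t=\mathbb Ea_t^2/\pi_t^2$ and $B_t=\mathbb Er_t/\pi_t^2$. Since $4\rho_t-3\nu\rho_t^2\ge2\rho_t$,

$$A_{t+1}\le A_t+\frac C{d^2}(A_t+B_t),\qquad B_{t+1}\le\Big(1-\frac{2\rho_t}d+\frac C{d^2}\Big)B_t+\frac{C\rho_t^2}dA_t .$$

Put $A^*=\max_{t\le n}A_t$. The second recursion gives

$$\begin{aligned}
B_t&\le2B_0e^{-4t/(3\nu d)}+CA^*&&(t\le n_1),\\
B_t&\le C(B_0/d+A^*)\,e^{-(t-n_1)/(d\sqrt{\log d})}+CA^*/\sqrt{\log d}&&(t\ge n_1).
\end{aligned}$$

Summing the first recursion and using $n=o(d^2)$, we obtain

$$A^*\le(1+o(1))(A_0+CB_0/d),\qquad B_n=o(B_0/d+A^*). \tag{19}$$

Write $v_n=\Phi v_0$. First take $v_0=\theta^\star$. Then $a_n/\pi_n$ has mean $1$ and, by (19), second moment $1+o(1)$. Thus $\langle\theta^\star,\Phi\theta^\star\rangle/\pi_n\to1$ in probability.

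Now take $v_0\sim\mathcal N(0,I_d)$, which gives the required initialization. By (19), $r_n/\pi_n^2\to0$ in probability. Given the data, $a_n$ is a centered Gaussian with variance at least $\langle\theta^\star,\Phi\theta^\star\rangle^2$. Hence $r_n/a_n^2\to0$ in probability. ∎

## D Proof of Theorem 4

Condition on $\theta^\star$. Let $D_1,D_2$ be the analogues of $D$ for the two halves. Direct moment calculations give

$$\mathbb E\|(D_k-3)\theta^\star\|^2\le Cd/n,\qquad\mathbb E\|D_k-I\|_F^2\le4+Cd^2/n. \tag{20}$$

Take $\Lambda=\lceil30\log n\rceil$ in the noiseless case, and $\Lambda=n$ in general. By (F1), w.h.p. $\|D_k\|\le9\max_iy_i\le\Lambda$. Let $\Omega$ be the event that both norms are at most $\Lambda$. Define

$$p(x)=\frac{(x-1)(1-x/\Lambda)^\Lambda}{2(1-3/\Lambda)^\Lambda},\qquad F_k=p(D_k).$$

Up to a scalar, $F_k$ is implemented on half $k$ by one step of size $-1/2$ and $\Lambda$ steps of size $-1/(2\Lambda)$.

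On $[0,\Lambda]$, both $|p|$ and $|p'|$ are bounded by an absolute constant. Since $p(1)=0$ and $p(3)=1$, on $\Omega$ we have

$$\|F_k\|\le C,\qquad\|F_k\theta^\star-\theta^\star\|\le C\|(D_k-3)\theta^\star\|,\qquad\|F_k\|_F\le C\|D_k-I\|_F. \tag{21}$$

Let $B_k$ be the compression of $F_k$ to $(\theta^\star)^\perp$. Then $\|F_k-\theta^\star\theta^{\star\top}-B_k\|\le2\|F_k\theta^\star-\theta^\star\|$, so

$$\|F_1F_2-\theta^\star\theta^{\star\top}\|\le\|B_1B_2\|+C\sum_k\|F_k\theta^\star-\theta^\star\|. \tag{22}$$

Conjugating $D_2$ by an independent Haar orthogonal map $O$ of $(\theta^\star)^\perp$ preserves the joint law and the event $\Omega$. We may therefore replace $\|B_1B_2\|$ by $\|B_1OB_2\|$ in expectations.

A square standard Gaussian matrix on this space has polar decomposition $\Gamma=O|\Gamma|$, with independent factors and $\mathbb E|\Gamma|=c_dI$, where $c_d\ge c\sqrt d$. Chevet's inequality states that

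$$\mathbb E\|B_1\Gamma B_2\|\le\|B_1\|_F\|B_2\|+\|B_1\|\|B_2\|_F .$$

The variance of this norm is at most $\|B_1\|^2\|B_2\|^2$, by the Gaussian Poincaré inequality. Jensen's inequality now gives, on $\Omega$,

$$\mathbb E_O\|B_1OB_2\|^2\le\frac Cd\,\mathbb E_\Gamma\|B_1\Gamma B_2\|^2\le\frac Cd\big(\|B_1\|_F^2+\|B_2\|_F^2\big).$$

Set $H=F_1F_2F_2F_1$ and $e=\|H-\theta^\star\theta^{\star\top}\|$. Combining the last bound with (20)–(22),

$$\mathbb E[e^2\mathbf 1_\Omega]\le C(d/n+1/d).$$

In particular, $\mathbb P(e>1/4)\le Cd/n+o(1)$.

When $e\le1/4$, the top eigenvalue of $H$ is at least $3/4$, and the others lie in $[0,1/4]$. Its top eigenvector $u$ satisfies $1-\langle u,\theta^\star\rangle^2\le Ce^2$. W.h.p., $|\langle\theta_0,u\rangle|\ge1/d$. After $\lceil\log d\rceil$ applications of $H$, the tangent of the angle to $\pm u$ is therefore at most $d\,3^{-\log d}=o(1)$.

This takes $4(\Lambda+1)\lceil\log d\rceil$ steps. Taking expectations proves the theorem. ∎
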